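# Gaussian Kernel and Symmetric Equilibrium Models of Fixed Size Cannot Approximate Rotational Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-induced equilibrium models tie their weights so that the equilibrium solves a hidden optimization problem. This constraint is usually considered harmless, and the Gaussian kernel version (GEQ) has been interpreted as a network of infinite width and depth. We show that the constraint has a cost that no finite number of hidden neurons removes. If the feedback Jacobian of a tanh equilibrium model has a non-real eigenvalue, then under mild nondegeneracy conditions its output is not a limit of GEQs of any fixed size. This holds even when the weights diverge and the best equilibrium is chosen for each input. It also holds for symmetric tanh networks, softmax energy models, and finite stacks of them. For fully connected tanh networks without self-loops, we obtain an exact criterion: they are such limits if and only if their weights satisfy detailed balance. Finally, we trace the barrier to the sign of the kernel weights. With both signs allowed, the continuous fixed-size limits of GEQ minimizers are exactly the continuous functions definable in the real exponential field.

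## 1 Introduction

Deep equilibrium models (DEQs) [5] define their features by a fixed-point equation, such as

$$y=\tanh(Ay+Ux+b).\tag{1}$$

They are compact but hard to interpret. Optimization-induced equilibrium models (OptEqs) [25] use symmetric weights, so that the equation becomes the stationarity condition of an explicit objective. GEQ [1] replaces the linear kernel in that objective by Gaussian kernels on patches:

$$\min_{z\ge0}\ G(z;x)=\tfrac12\|z\|^2-\sum_{i=1}^N\alpha_i\,e^{-\|U_ix+b_i-W_iz\|^2},\qquad \hat y=W_cz+b_c,\qquad\alpha_i>0.\tag{2}$$

The authors of [1] argue that the Gaussian kernel acts as infinite width and that symmetry costs little. Both arguments bear on a question raised in [25]: which equilibrium models have a hidden optimization problem?

The usual answer is that a layer with a non-symmetric Jacobian is not a gradient [7]. However, this is a statement about the layer, not about the function it computes. A larger symmetric model might compute the same function, or converge to it as its weights diverge.

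Such convergence is common. Feedforward ReLU networks are far from symmetric, yet symmetric networks of comparable size approximate them to any accuracy [21]. We will see that fixed-size GEQs approximate every contractive ReLU DEQ. A barrier must therefore distinguish between kinds of asymmetry, and it must survive limits.

We find such a barrier in the spectrum of the feedback loop. By a theorem of Ax [4], the exponentials in an equilibrium equation satisfy no unexpected algebraic relations. They can therefore be perturbed formally under the modified chain rule $\delta e^q=\lambda e^q\delta q$. An eigenvalue $1/\lambda$ of the feedback Jacobian gives a perturbation that fixes the input and moves the output. In a model like (2), symmetry of the Hessian forbids this when $\lambda$ is not real. To handle diverging weights, we carry out the argument in the field of transseries.

Our contributions are as follows:

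- We prove that rotational feedback cannot be approximated at any fixed size by GEQs, or by stacks from a broad class of energy layers. Two neurons already give an example.
- For fully connected tanh networks without self-loops, and for normal weight matrices, we determine exactly when such approximation is possible.
- We show that fixed-size GEQs approximate feedforward tanh and attention networks, and that signed kernel weights remove the barrier completely.

## 2 Related Works

### 2.1 Implicit Models

Symmetric equilibrium networks go back to Hopfield [14], and their softmax versions are closely related to attention [20]. Xie et al. [25] show that deep OptEqs contain feedforward networks. The closest work to ours is by Scellier and Mishra [21], who approximate a ReLU network by a resistive network of comparable size by separating the energy scales of its layers. We use their idea in Proposition 2. Recent work extends energy-based training to non-symmetric systems [22]. To our knowledge, no earlier result separates these symmetric models from general equilibrium models when both hidden neurons and limits are allowed.

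### 2.2 Fixed-Size Models and Transcendence Methods

Networks of fixed size usually form a non-closed set of functions [19]. With specially chosen activations, its closure contains every continuous function [23, 26]. For standard activations, bounds on oscillation rule this out [26]. Such bounds do not give our separation, because targets like (1) are definable in the same o-minimal structure as the approximating models [17]. Fefferman [13] recovers generic feedforward tanh networks from their exact outputs, without feedback or limits.

We use Ax's theorem and Kirby's theory of exponential derivations [4, 15, 16]. Ax's theorem is applied to limiting solutions, for a different purpose, in [6]. Our positivity step adapts the classical reciprocity argument showing that resistor–capacitor circuits have real poles. Our treatment of degenerate equilibria is related to the recent finiteness theorems for Gaussian mixtures [2, 18].

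## 3 The Limits of Hidden Optimization Problems

### 3.1 Formulation of energy networks

An *energy layer* with input $u$ and state $z\in\mathbb R^k$ is given by

$$E(z;u)=P(u,z)-\sum_{i=1}^N e^{q_i(u,z)},\tag{3}$$

where $P$ and the $q_i$ are arbitrary real polynomials. A critical point of $E(\cdot\,;u)$ is *rigid* if it is isolated among the critical points with the same values of $q_1,\dots,q_N$. In particular, every isolated critical point is rigid.

An *energy network* is a finite stack of these layers. Each layer receives $x$ and all earlier states, and the output is a polynomial map of $x$ and the states. A *run* selects a rigid critical point in each layer. The *architecture* fixes the number of layers, the dimensions, the degrees and the numbers of exponentials. The *weights* $\theta$ are the coefficients of all the polynomials.

This class includes the following models.

**GEQ and ReLU OptEq.** Substitute $z_j=w_j^2$ in (2). Every equilibrium, that is, every KKT point, gives a critical point in $w$. Once the exponents and the support of $z$ are fixed, stationarity is a positive definite linear system for $z$. Hence every equilibrium is rigid. The same applies to the OptEq $z=\mathrm{ReLU}(W^\top Wz+Ux+b)$ with $\|W\|<1$.

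The model in [1] has equal weights $\alpha_i$. For unconstrained matrices this is equivalent to (2): rescaling $z$ changes the common weight, and a constant coordinate in a patch lowers that patch's weight.

**Symmetric tanh networks.** Say that $A$ satisfies *detailed balance* if $\pi_jA_{jk}=\pi_kA_{kj}$ for some numbers $\pi_j>0$. Then the solutions of $y=\tanh(Ay+u)$ correspond to the critical points $(y,p,s)$ of

$$\sum_j\pi_j\left(y_jp_j-u_jy_j-s_j-e^{p_j-s_j}-e^{-p_j-s_j}\right)-\tfrac12\sum_{j,k}\pi_jA_{jk}y_jy_k.\tag{4}$$

They are rigid, since the exponents determine $p$, $s$ and $y=\tanh p$.

**Softmax energies.** A term $-\log\sum_je^{q_j}$ can be replaced by $1-s-\sum_je^{q_j-s}$, with one new state $s$. This preserves isolated critical points.

**Explicit layers.** The energies $t(y-p(u))$, $ty-e^{u+t}$ and $uy-e^y$ compute a polynomial $p(u)$, $e^u$ and $\log u$. Also, $\mathrm{ReLU}(u)$ is a critical point of $y^3/3-uy^2/2$. Division and square roots are similar.

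For a target $f$ on a compact box $X$ with nonempty interior, define

$$\mathrm{Good}(\theta,\varepsilon)=\{x\in X:\text{ some run has output within }\varepsilon\text{ of }f(x)\}.$$

We call $f$ a *fixed-size limit* on $X$ if, for one architecture and every $\varepsilon>0$, some weights satisfy $\mathrm{Good}(\theta,\varepsilon)=X$. This definition favors the network, which may use unstable equilibria and select them with knowledge of $f(x)$.

### 3.2 Energy networks cannot approximate rotational feedback

Our targets are implicit models of the form

$$F\big(x,y,e^{r(x,y)}\big)=0,\qquad f(x)=Ly(x).\tag{5}$$

Here $F:\mathbb R^{d+n+m}\to\mathbb R^n$ and $r:\mathbb R^{d+n}\to\mathbb R^m$ are polynomial, $L$ is a matrix, and $y(x)$ is an analytic solution on a connected open set $\mathcal O\subset\mathbb R^d$. Write $F_e$ for the derivative of $F$ in its last $m$ arguments. At $(x,y(x))$, define

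$$J_x(\lambda)=F_y+\lambda\,F_e\operatorname{diag}(e^r)\,r_y .$$

We assume:

- **(A1) Regularity.** The Jacobian $J_x(1)$ is invertible on $\mathcal O$.
- **(A2) Independence.** No nontrivial rational linear combination of the functions $r_j(x,y(x))$ is constant.
- **(A3) Rotation.** For each $x\in\mathcal O$, there are $\lambda\in\mathbb C\setminus\mathbb R$ and $v\in\mathbb C^n$ with $J_x(\lambda)v=0$ and $Lv\ne0$.

**Theorem 1.** *Under (A1)–(A3), for every compact box $X\subset\mathcal O$ and every architecture of energy networks,*

$$\lim_{\varepsilon\to0}\ \sup_\theta\ \operatorname{vol}\mathrm{Good}(\theta,\varepsilon)=0.$$

*In particular, for any bound on the numbers of neurons and patches, there is $\varepsilon_0>0$ with the following property. For every GEQ within that bound, on at least half of $X$, all equilibria have output error greater than $\varepsilon_0$.*

Thus approximation fails in every $L^p$ norm as well as uniformly.

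**Remark 1.** For (1), take $r=2(Ay+Ux+b)$ and $F_j=y_j(e_j+1)-(e_j-1)$. Then

$$J_x(\lambda)=\operatorname{diag}(e^r+1)\,(I-\lambda DA),\qquad D=\operatorname{diag}(1-y_j^2).\tag{6}$$

Condition (A1) holds whenever $\|A\|<1$. Condition (A3) says that the feedback Jacobian $DA$ has a non-real eigenvalue whose eigenvector is visible at the output.

**Remark 2.** The theorem shows that the required size tends to infinity as $\varepsilon\to0$, but it gives no rate. The growth is slow: for a contractive tanh DEQ, unrolling Newton's method gives energy networks with $O(\log\log(1/\varepsilon))$ layers of constant size. The result concerns representational power and does not predict benchmark accuracy.

### 3.3 Detailed balance is the exact criterion

For two natural families, hidden neurons and diverging weights do not help at all. A network is a limit of energy networks only when it already is one.

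**Proposition 1.** *Let $\|A\|<1$ and let $y(x)$ solve $y=\tanh(Ay+x)$. Suppose either that $A$ has zero diagonal and nonzero off-diagonal entries, or that $A$ is normal. Then $y(\cdot)$ is a fixed-size limit on every box if and only if $A$ satisfies detailed balance. In the normal case, this means $A=A^\top$.*

The first family is the classical fully connected network without self-loops. The second includes scaled orthogonal weights and single-channel circular convolutions.

### 3.4 The sign of the kernel weights is the only obstacle

We now ask what GEQ can approximate, under a stricter requirement. A class of models *attains* a continuous function $f$ on $X$ if there is a bound on the numbers of neurons and patches such that, for every $\varepsilon>0$, some model within the bound has error less than $\varepsilon$ at **every global minimizer**, for every $x\in X$.

A function is *definable* if its graph is first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$.

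**Proposition 2.**

1. *ReLU OptEqs with $\|W\|<1$ attain only piecewise affine functions.*
2. *GEQs attain every function computed by finitely many continuous semialgebraic maps and exponentials.*
3. *GEQs with weights $\alpha_i$ of either sign attain exactly the continuous definable functions.*

Part 2 covers contractive ReLU DEQs and feedforward networks with ReLU, tanh, softmax attention and normalization. The Gaussian kernel is therefore strictly more powerful than the linear kernel at fixed size. Contractive tanh DEQs are definable, so Theorem 1 shows that negative kernel weights give a second strict improvement.

## 4 Results for Concrete Models

### 4.1 A two-neuron DEQ

Consider

$$y_1=\tanh(x_1+y_2/2),\qquad y_2=\tanh(x_2-y_1/2),\qquad f(x)=y_1.$$

The pre-activations range over all of $\mathbb R^2$, which gives (A2). The eigenvalues of $DA$ are $\pm\frac{\mathrm i}{2}\sqrt{D_1D_2}$, and their eigenvectors have nonzero first coordinates. Theorem 1 applies on every box.

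### 4.2 A GEQ with untied weights

With scalar patches and unit bandwidth, the GEQ equation has the form $y=\mathrm{ReLU}(W^\top g(x-Wy))$, where $g(t)=te^{-t^2}$ acts coordinatewise. Take $W=I_2$, but replace $W^\top$ by $\frac12\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The resulting layer is a contraction because $|g'|\le1$.

Near $\rho:=x-y=(-1,1)$, both ReLUs are active and $\rho$ is a local coordinate for $x$. The exponents $r_j=-\rho_j^2$ therefore satisfy (A2), and

$$\det J_x(\lambda)=1+\tfrac14e^{-\|\rho\|^2}(1-2\lambda\rho_1^2)(1-2\lambda\rho_2^2).$$

Its roots are non-real near that point. So the state of this two-neuron untied GEQ is not a fixed-size limit of tied GEQs.

### 4.3 Random DEQs

Let $y=\tanh(Ay+ux)$ and $f=c^\top y$, with scalar input $x\in[-1,1]$. Draw $A\in\mathbb R^{n\times n}$ and $u,c\in\mathbb R^n$ with independent standard Gaussian entries, and rescale $A$ to norm $1/2$.

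At $x=0$, the pre-activations have derivative $(I-A)^{-1}u$. Its entries are almost surely linearly independent over $\mathbb Q$, which gives (A2). Almost surely, $A$ also has simple eigenvalues and $c$ annihilates no eigenvector. Thus (A3) holds near zero unless all eigenvalues of $A$ are real, which has probability $2^{-n(n-1)/4}$ [11]. Outside this event, $f$ is almost surely not a fixed-size limit.

## 5 Conclusions

Non-real feedback eigenvalues are a property of an equilibrium model's input–output map, and energies of the form (3) cannot reproduce them at any fixed size. For fully connected tanh networks without self-loops, this makes detailed balance necessary and sufficient for such a hidden energy. For GEQ, signed kernel weights remove the restriction. Our barrier does not cover energies whose exponentials have arbitrary state-dependent coefficients. An explicit lower bound on the size and an exact criterion for arbitrary weight matrices remain open.

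## A Appendix

### A.1 Results used in the proofs

A *derivation* is an additive map satisfying the Leibniz rule. It need not be continuous. In characteristic zero, it kills every element algebraic over its kernel.

**(T1) Tameness [24, 8].** Every definable set is a projection of the zero set of a polynomial in finitely many variables and their exponentials. Connected components of definable sets are definable, and their number is bounded in each definable family.

**(T2) Exponential derivations [16, Theorem 1.1 and Remark 3.4].** An *E-derivation* $\partial:\mathbb R\to\mathbb R$ satisfies $\partial e^a=e^a\partial a$ for all $a$. If $B\subset\mathbb R$ is countable, only countably many reals are killed by every E-derivation vanishing on $B$.

**(T3) Ax's lemma [4; 15, Proposition 3.7].** Let $K$ be a field of characteristic zero, and let $\Delta$ be a set of derivations of $K$ with common kernel $C$. Suppose $a_j\in K$ and $\beta_j\in K^\times$ satisfy $\partial\beta_j=\beta_j\partial a_j$ for all $\partial\in\Delta$. If the $a_j$ are linearly independent over $\mathbb Q$ modulo $C$, then the forms $d\beta_j/\beta_j-da_j$ are $K$-linearly independent in the space $\Omega_{K/C}$ of Kähler differentials. Linear functionals on $\Omega_{K/C}$ correspond to derivations of $K$ vanishing on $C$.

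**(T4) Transseries [10; 3, Appendix A].** Let $K_0=\mathbb R((t^{\mathbb R}))$ be the field of Hahn series with reverse well-ordered supports, where $t$ is infinite. Let $\Gamma_0$ consist of the series supported on positive exponents. Inductively, $K_{n+1}$ consists of the Hahn series

$$\sum_{a\in\Gamma_n}g_ae^a,\qquad g_a\in K_n,$$

and $\Gamma_{n+1}$ consists of those supported on $a>0$.

The union $\mathbb K=\bigcup K_n$ is real closed. Each of its elements decomposes uniquely as

$$a=a'+a'',\qquad a'\in\mathbb L:=\mathbb R\oplus\Gamma_0\oplus\Gamma_1\oplus\cdots,\qquad a''\text{ infinitesimal}.$$

We call the $\mathbb R$-component of $a'$ the *constant term* of $a$. No nonzero element of $\mathbb L$ is infinitesimal.

The exponential on $\mathbb K$ extends the real exponential and sends $a\in\Gamma_n$ to the monomial $e^a$. On a series of any level supported on negative exponents, it is given by its power series.

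The field $\mathbb T$ of transseries is an increasing union of a sequence of copies of the ordered exponential field $\mathbb K$ over $\mathbb R$. It is an elementary extension of $\mathbb R_{\exp}$.

**(T5) Countability [12].** All these supports are countable. We recall the argument. Call an ordered set *short* if every monotone sequence of length $\omega_1$ in it is eventually constant. The reals are short, so it suffices to show that shortness passes from a coefficient field and an exponent group to their Hahn field.

Suppose that $(g_\xi)$ is monotone and not eventually constant. The leading exponent of $g_\eta-g_\xi$ stabilizes as $\eta$ increases. Its stable value is nonincreasing in $\xi$, so it also stabilizes. The coefficients of $g_\xi$ at this last exponent are eventually monotone but not eventually constant, a contradiction.

Consequently, recursively expanding the coefficients and exponents of an element of $\mathbb K$ produces only countably many real numbers. We call these its *real coefficients*.

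### A.2 Proofs for Theorem 1

Lemma 1 constructs a derivation that moves the target. Lemma 2 extends it to transseries. Lemma 3 shows that it cannot move the state of an energy layer.

**Lemma 1.** *Assume (A1)–(A3). Let $B\subset\mathbb R$ be countable and let $Q\subset\mathcal O$ be an open cube. There is $x\in Q$ with the following property. For every finite set $Z\subset\mathbb R$, there are an integer $h$, a derivation $\delta:\mathbb R\to\mathbb C^h$ and a matrix $\Lambda\in\mathbb C^{h\times h}$ such that*

1. *$\delta$ kills $B$ and the coordinates of $x$, but does not kill all coordinates of $f(x)$;*
2. *$\delta e^c=e^c\Lambda\delta c$ for every $c\in Z$;*
3. *$(\Lambda-\Lambda^*)/(2\mathrm i)$ is positive definite.*

*Proof.* Enlarge $B$ to include the coefficients of $F$, $r$ and $L$.

**Choosing the input.** For each nonzero $k\in\mathbb Q^m$, (A2) provides a partial derivative of $k^\top r(x,y(x))$ that is not identically zero on $Q$. Choose $x_1,\dots,x_d$ successively so that none of these analytic functions vanishes identically on the remaining slice. Each step excludes only countably many values.

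By (T2), we can also require that some E-derivation kills $B,x_1,\dots,x_{l-1}$ but not $x_l$. Taking linear combinations gives E-derivations $\partial_1,\dots,\partial_d$ that kill $B$ and satisfy $\partial_lx_j=1_{l=j}$. Their common kernel $C$ is closed under exponentiation.

Apply $\partial_l$ to (5). By (A1), $\partial_ly$ equals the ordinary partial derivative of $y(\cdot)$ at $x$. Our choice of $x$ therefore makes the numbers $r_j=r_j(x,y(x))$ linearly independent over $\mathbb Q$ modulo $C$.

**Independent differentials.** Extend them to a basis $r_1,\dots,r_M$ of $\operatorname{span}_{\mathbb Q}(r_1,\dots,r_m,Z)$ modulo $C$, and put

$$\omega_j=\frac{d(e^{r_j})}{e^{r_j}}-dr_j.$$

By (T3), these forms are independent in $\Omega_{\mathbb R/C}$. They vanish on every $\partial_l$, whereas no nonzero combination of the $dx_l$ does. Hence they remain independent in

$$\Omega=\Omega_{\mathbb R/C(x)}\otimes_{\mathbb R}\mathbb C.$$

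Let $\Omega_0\subset\Omega_1\subset\Omega$ be the spans of the first $m$ forms and of all $M$ forms. Write $\omega=(\omega_1,\dots,\omega_m)^\top$ and $R=F_e\operatorname{diag}(e^{r_1},\dots,e^{r_m})$. Applying $d$ to (5) gives

$$dy=-J_x(1)^{-1}R\,\omega.\tag{7}$$

Thus the coordinates of $dy$ lie in $\Omega_0$, as do $dr_1,\dots,dr_m$.

Choose a linear projection $\pi:\Omega\to\Omega_1$. Define an operator $T$ on $\Omega_1$ by $T\omega_j=\pi(dr_j)$. It preserves $\Omega_0$.

**Selecting the eigenvalue.** Take $\lambda,v$ from (A3). After conjugating if necessary, $\operatorname{Im}\lambda>0$. Define a functional $\varphi$ on $\Omega_0$ by

$$\varphi(\omega)=(\lambda-1)r_yv.$$

Since $J_x(\lambda)=J_x(1)+(\lambda-1)Rr_y$, equation (7) gives $\varphi(dy)=v$. It follows that $\varphi T=\mu\varphi$ on $\Omega_0$, where $\mu=1/(\lambda-1)$. As $\varphi\ne0$, the number $\mu$ is an eigenvalue of $T$.

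Let $V\subset\Omega_1$ be its generalized eigenspace and $\Pi$ the spectral projection onto $V$. Set

$$\delta=\Pi\circ\pi\circ d,\qquad\Lambda=I+(T|_V)^{-1}.$$

The derivation $\delta$ kills $C(x)$. Since $\Pi=p(T)$ for a polynomial with $p(\mu)=1$, it preserves $\Omega_0$ and satisfies $\varphi\Pi=\varphi$ there. Hence $\varphi(\delta f(x))=Lv\ne0$, which proves 1.

For every $j\le M$, we have $\delta r_j=T\Pi\omega_j$. Therefore

$$\frac{\delta e^{r_j}}{e^{r_j}}=\delta r_j+\Pi\omega_j=\Lambda\delta r_j.$$

The maps $c\mapsto\delta e^c/e^c$ and $c\mapsto\Lambda\delta c$ are $\mathbb Q$-linear and vanish on $C$, so 2 follows.

Finally, $\lambda$ is the only eigenvalue of $\Lambda$. Identify $V$ with $\mathbb C^h$ using a Jordan basis, scaled so that $\|\Lambda-\lambda I\|<\operatorname{Im}\lambda$. This proves 3. ∎

**Lemma 2.** *The derivation in Lemma 1 extends to $\delta:\mathbb K\to\mathbb K[\mathrm i]^h$ with the following properties.*

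1. *It kills every element whose real coefficients lie in $B$.*
2. *It maps $\mathbb L$ into $(\mathbb L+\mathrm i\mathbb L)^h$, and infinitesimals to infinitesimal vectors.*
3. *If the constant term of $a$ lies in $Z$, then*

$$\delta e^a=e^a(\Lambda\delta a'+\delta a'').\tag{8}$$

*Proof.* On $K_0$, let $\delta$ act coefficientwise. On $K_{n+1}$, define

$$\delta\Big(\sum_a g_ae^a\Big)=\sum_a\big(\delta g_a+g_a\Lambda\delta a\big)e^a.$$

This extends the previous definition. It is a derivation because $a\mapsto\Lambda\delta a$ is additive and each coefficient of a product is a finite sum. Property 1 follows by induction.

The definition does not enlarge the top-level support of a series. Thus it maps $\Gamma_n$ into $(\Gamma_n+\mathrm i\Gamma_n)^h$. An infinitesimal $s\in K_n$ has the form $s_0+s_1$, where $s_1$ is supported on negative exponents and $s_0\in K_{n-1}$ is infinitesimal. For $n=0$, take $s_0=0$. Induction now gives property 2.

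Each top-level monomial occurs in only finitely many terms of $\sum_k s_1^k/k!$. We may therefore apply $\delta$ term by term, obtaining $\delta e^{s_1}=e^{s_1}\delta s_1$. By induction, $\delta e^s=e^s\delta s$ for every infinitesimal $s$.

For $a\in\Gamma_n$, the definition gives $\delta e^a=e^a\Lambda\delta a$. Lemma 1 gives the same rule on $Z$. The product rule now yields (8). ∎

**Lemma 3.** *Let $\delta$ be as in Lemma 2, with kernel $\mathcal C\subset\mathbb K$. Let $P,q_1,\dots,q_N$ be polynomials over $\mathcal C$, and let $z\in\mathbb K^k$ be a rigid critical point of $P-\sum_i e^{q_i}$. If the constant term of every $q_i(z)$ lies in $Z$, then $\delta z=0$.*

*Proof.* Put $a_i=q_i(z)$ and $\beta_i=e^{a_i}>0$. Stationarity says

$$\nabla P(z)=\sum_i\beta_i\nabla q_i(z).$$

Any derivation $\partial:\mathbb K\to\mathbb K$ vanishing on $\mathcal C$ therefore satisfies

$$S\,\partial z=\sum_i(\partial\beta_i)\nabla q_i(z),\qquad S=\nabla^2P(z)-\sum_i\beta_i\nabla^2q_i(z).$$

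Since $S$ is symmetric, any two such derivations obey the reciprocity identity

$$\sum_i\big(\partial\beta_i\,\tilde\partial a_i-\tilde\partial\beta_i\,\partial a_i\big)=0.\tag{9}$$

Let $\Delta$ consist of the real and imaginary parts of the coordinates of $\delta$. These are derivations of $\mathbb K$ with common kernel $\mathcal C$.

**The non-infinitesimal parts do not move.** Write $\langle u,w\rangle=\sum_j u_j\bar w_j$. Apply (9) to the two parts of each coordinate of $\delta$ and sum. This gives

$$\sum_i\operatorname{Im}\langle\delta\beta_i,\delta a_i\rangle=0.\tag{10}$$

Put $\xi_i=\delta a_i'$ and $\eta_i=\delta a_i''$. By (8), the $i$-th term is

$$\beta_i\Big(\operatorname{Im}\langle\Lambda\xi_i,\xi_i\rangle+\operatorname{Im}\langle(\Lambda-I)\xi_i,\eta_i\rangle\Big)\ \ge\ \beta_i\|\xi_i\|\big(c_1\|\xi_i\|-c_2\|\eta_i\|\big).$$

Here $c_1,c_2>0$ are real constants depending only on $\Lambda$. The inequality holds over $\mathbb R$ by Lemma 1(3), and hence over the real closed field $\mathbb K$.

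If $\xi_i=0$, the term is zero. Otherwise, Lemma 2(2) shows that $\|\xi_i\|$ is not infinitesimal while $\|\eta_i\|$ is, so the term is positive. Equation (10) forces every $\xi_i$ to vanish. Consequently,

$$\partial\beta_i=\beta_i\partial a_i\qquad\text{for all }i\text{ and all }\partial\in\Delta.\tag{11}$$

**The infinitesimal parts do not move.** Fix $\partial\in\Delta$. Among the $a_i$, choose a basis of their rational span modulo $\mathcal C$. By (11) and (T3), there is a derivation $\tilde\partial$ vanishing on $\mathcal C$ such that

$$\tilde\partial\beta_i/\beta_i-\tilde\partial a_i=\partial a_i\tag{12}$$

for the basis elements.

If an integer combination $\sum k_ia_i$ lies in $\mathcal C$, then so does $\prod\beta_i^{k_i}$, by (11). Thus (12) holds for every $i$. Substituting (11) and (12) into (9) gives

$$\sum_i\beta_i(\partial a_i)^2=0.$$

Since $\partial\in\Delta$ was arbitrary, all $a_i$ and $\beta_i$ lie in $\mathcal C$.

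**The state does not move.** The critical points with the same exponents as $z$ form the algebraic set

$$\Big\{w:\ q_i(w)=a_i\text{ for all }i,\quad\nabla P(w)=\sum_i\beta_i\nabla q_i(w)\Big\},$$

which is defined over $\mathcal C$. Its isolated points form a finite set that is semialgebraic over $\mathcal C$. By rigidity, $z$ is one of them. Its coordinates are therefore algebraic over $\mathcal C$, and $\delta z=0$. ∎

*Proof of Theorem 1.* The graph of $y$ over $X$ is compact and connected. By the implicit function theorem, it is open in the definable set of nonsingular solutions of (5) over $X$. It is therefore a connected component of that set, so $f|_X$ is definable. Hence the sets $\mathrm{Good}(\theta,\varepsilon)$ form a definable family.

Suppose the theorem fails. Then there is $v_0>0$ such that, for every $\varepsilon>0$, some $\mathrm{Good}(\theta,\varepsilon)$ has volume greater than $v_0$.

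These sets contain cubes of a fixed positive side. To see this, start from $S_0=\mathrm{Good}(\theta,\varepsilon)$ and set

$$S_j=\{x:x+[0,\eta]\mathbf e_j\subset S_{j-1}\},\qquad j=1,\dots,d,$$

where $\mathbf e_j$ is the $j$-th coordinate vector. By (T1), every axis-parallel line meets $S_{j-1}$ in a bounded number of intervals, uniformly in $\theta,\varepsilon,\eta$. Each step therefore loses volume $O(\eta)$. For a sufficiently small real $\eta>0$, independent of $\varepsilon$, the set $S_d$ is nonempty.

We have proved the following first-order statement: for every $\varepsilon>0$, there is $\theta$ such that $\mathrm{Good}(\theta,\varepsilon)$ contains a cube of side $\eta$. By (T4), it holds in $\mathbb T$. Choose $\varepsilon$ infinitesimal, and take corresponding weights $\theta$ in $\mathbb T$. The resulting cube lies in $X$ and has real side $\eta$, so it contains all real points of an open real cube $Q\subset X$.

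Let $B$ contain the real coefficients of $\theta$ in every copy of $\mathbb K$ from (T4) that contains $\theta$. By (T5), we can take $B$ countable. Choose $x\in Q$ by Lemma 1.

There is a run over $\mathbb T$ at $x$ whose output $\hat y$ differs from $f(x)$ by an infinitesimal. Fix a copy of $\mathbb K$ containing the weights and this run. Let $Z$ be the finite set of constant terms of all exponents in the run. Construct $\delta$ by Lemmas 1 and 2.

The derivation $\delta$ kills $x$ and $\theta$. Applying Lemma 3 successively to the layers shows that it kills every state, and hence $\hat y$. Thus

$$\delta f(x)=\delta\big(f(x)-\hat y\big).$$

By Lemma 2(2), the right side is infinitesimal. By Lemma 1, the left side has ordinary complex entries and is nonzero. This is a contradiction.

For the last assertion, all GEQs within a size bound belong to finitely many architectures, and all their equilibria give runs by Section 3.1. ∎

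### A.3 Proofs for Proposition 1

*Proof.* If $A$ satisfies detailed balance, (4) represents $y(\cdot)$ exactly.

Conversely, suppose that $y(\cdot)$ is a fixed-size limit on every box. The pre-activation $p=Ay+x$ is a global analytic coordinate, with inverse $x=p-A\tanh p$. Thus (A2) holds on every open box, and the diagonal of $D$ takes every value in $(0,1]^n$.

Having a non-real eigenvalue is an open condition. Theorem 1, with $L=I$, therefore implies that $DA$ has real spectrum for all these $D$. By scaling and continuity, this holds for every nonnegative diagonal $D$. In particular, it holds for principal submatrices.

If $A$ is normal, taking $D=I$ shows that $A$ is symmetric.

In the other case, the principal submatrices of order two give $A_{jk}A_{kj}>0$ for $j\ne k$. For distinct $j,k,l$, choose positive $D_j,D_k,D_l$ such that

$$D_jD_kA_{jk}A_{kj}=D_kD_lA_{kl}A_{lk}=D_lD_jA_{lj}A_{jl}=1.$$

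The corresponding principal submatrix of $DA$ has characteristic polynomial

$$\mu^3-3\mu-(\tau+\tau^{-1}),\qquad\tau=D_jD_kD_l\,A_{jk}A_{kl}A_{lj},$$

where $\tau^{-1}$ is the product around the reverse cycle. Its roots are all real only if $|\tau+\tau^{-1}|\le2$, which forces $\tau=\tau^{-1}$. Hence

$$A_{jk}A_{kl}A_{lj}=A_{kj}A_{lk}A_{jl}.$$

Now $\pi_1=1$ and $\pi_j=A_{1j}/A_{j1}>0$ for $j>1$ give detailed balance. ∎

### A.4 Proofs for Proposition 2

*Proof.* **Part 1.** The graph of an $n$-neuron ReLU OptEq over $X$ is a union of at most $2^n$ compact convex sets, one for each activation pattern. Along a subsequence of approximants, each set is either always empty or converges in Hausdorff distance. The graph of the limit is therefore a finite union of convex sets, so the limit is piecewise affine.

**Necessity in Part 3.** Each patch can be reduced to dimension at most $n+d+1$ without changing its kernel. Thus, for signed GEQs of fixed size, the compact sets

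$$\{(x,W_cz+b_c):x\in X,\ z\text{ minimizes }G(\cdot\,;x)\}$$

form a definable family. If these models attain $f$, its graph is a Hausdorff limit of this family. Such limits are definable [9].

**An intermediate class.** Let $\mathcal H^+$ consist of the functions $P-\sum_i e^{\ell_i}$, and let $\mathcal H^\pm$ consist of the functions $\sum_iP_ie^{\ell_i}$. Here $P,P_i$ are polynomials and the $\ell_i$ are affine in $(x,w)$. A *format* bounds the dimension, degrees and number of terms.

Say that $H$ *solves $f$ within $\varepsilon$* on a box $\mathcal B$ if, for every $x\in X$, designated coordinates of every minimizer of $H(x,\cdot)$ on $\mathcal B$ have error less than $\varepsilon$. This property survives sufficiently small uniform perturbations of $H$. Indeed, $H-\min_{\mathcal B}H$ is continuous and positive on the compact set where the error is at least $\varepsilon$.

We first solve the required functions within every $\varepsilon$ at a fixed format.

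**Definable and semialgebraic functions.** By (T1), the graph of a definable $f$ over $X$ is the projection of $\{Q(x',y,w)=0\}$ for some $Q\in\mathcal H^\pm$. If $f$ is semialgebraic, $Q$ can be a polynomial.

Choose $\eta>0$ such that $\|x-x'\|\le\eta$ implies $\|f(x)-f(x')\|<\varepsilon$. Take a box containing a zero of $Q$ above every point of a finite $\eta$-net of $X$. On that box, minimize

$$H=K\,Q(x',y,w)^2+\|x-x'\|^2.$$

The minimum is at most $\eta^2$. As $K\to\infty$, every limit of inputs and minimizers satisfies $Q=0$ and $\|x-x'\|\le\eta$. By compactness, $H$ solves $f$ within $\varepsilon$ for large $K$. Its format does not depend on $\varepsilon$, and it lies in $\mathcal H^+$ when $Q$ is a polynomial.

**Exponentials and compositions.** The function $y^2/2-e^{u+\eta y}/\eta$ belongs to $\mathcal H^+$. After adding $e^u/\eta$, which does not affect its minimizers, it converges uniformly on boxes to $y^2/2-ye^u$ as $\eta\to0$. It therefore solves $e^u$ within any accuracy on a sufficiently large box.

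Suppose that $g$ and $h$ can be solved at fixed formats, with $h$ on a box containing $g(X)$ in its interior. First choose $H_2(u,w_2)$ for $h$. Then choose a sufficiently accurate $H_1(x,w_1)$ for $g$, and let $u$ be its designated coordinates. For small $\eta>0$, the objective $H_1+\eta H_2$ solves $(g,h\circ g)$. The first block remains accurate by perturbation stability, and the second block minimizes $H_2(u,\cdot)$. Induction covers all functions in Part 2.

**Replacing the terms by Gaussians.** Uniformly on boxes,

$$e^{M^2}e^{-(M-\ell/(2M))^2}\longrightarrow e^\ell\qquad(M\to\infty).$$

A monomial times $e^\ell$ is a limit of finite differences in the coefficients of $\ell$. Thus every member of $\mathcal H^\pm$ is a uniform limit of signed Gaussian sums whose lengths depend only on its format.

For $\mathcal H^+$, we must also approximate polynomials by a constant minus a positive Gaussian sum. Fix a degree bound $k$, and let $T_a$ be the degree-$k$ Taylor polynomial at zero of $u\mapsto e^{-\|u-a\|^2}$. The convex cone generated by the $T_a$ and $\pm1$ contains every polynomial of degree at most $k$.

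Otherwise, a nonzero functional $\psi$ would satisfy $\psi(1)=0$ and $\psi(T_a)\ge0$ for all $a$. Since $\int T_a\,da$ is constant, this forces $\psi(T_a)=0$ for all $a$. Linear independence of the Hermite polynomials then gives $\psi=0$, a contradiction.

Consequently, for $|\nu|\le k$ and either sign, there is a function $g_\nu^\pm$, equal to a constant plus a finite positive Gaussian sum, with

$$g_\nu^\pm(u)=\pm u^\nu+O(\|u\|^{k+1}).$$

Then $\eta^{-|\nu|}g_\nu^\pm(\eta u)\to\pm u^\nu$ uniformly on boxes. Applying this to the monomials of $-P$ gives the required approximation, again with a bounded number of Gaussians.

**Imposing the box.** We now have a globally bounded Gaussian sum $\tilde H$ that solves $f$ within $\varepsilon$. Discard its additive constant and rescale the box to a unit cube. For $z=(w,\bar w)\ge0$, consider

$$\tfrac\rho2\|z\|^2+\tilde H(x,w)-Ke^{-\|w+\bar w-\mathbf1\|^2}.\tag{13}$$

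Choose $\rho>0$ small enough that, on $w+\bar w=\mathbf1$, the first two terms still solve $f$ within $\varepsilon$.

As $K\to\infty$, the minimizers of (13) satisfy $w+\bar w\to\mathbf1$, uniformly in $x$. Every limit point minimizes the first two terms under this constraint. By compactness, all minimizers have error less than $\varepsilon$ when $K$ is large.

Dividing (13) by $\rho$ gives an objective of the form (2), with size independent of $\varepsilon$. Its kernel weights are positive when $H\in\mathcal H^+$. This proves Part 2 and sufficiency in Part 3. ∎
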